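# A GLOBAL MINIMUM PRINCIPLE FOR INTEGRAL PROCESSES CONTROLLED AT THE OUTER VARIABLE

Claude

*Autonomous unpublished manuscript*

For integral equations in Banach spaces whose kernel contains the control at the outer variable, W. H. Schmidt obtained a linearized minimum principle on convex control sets. We prove a global minimum principle on arbitrary control sets. The data are continuous, and continuously differentiable in the state only. The linearized equation must have a range of finite codimension, which is automatic for finite-dimensional states. Pointwise constraints given by a closed convex set with interior points are admitted without a regularity condition. The minimum is then taken over the strictly feasible control values, and the measure multiplier satisfies a bound that needs no derivative in the control.

## 1. INTRODUCTION

Let $I=[0,T]$. Extending work of Pełczewski [14], Schmidt [18] studied the problem

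$$\int_0^T g(t,x(t),u(t))\,dt=\min,\qquad x(s)=h(s)+\int_0^T f(s,t,x(t),u(s))\,dt,\quad u(s)\in U, \tag{1}$$

with states in a Banach space. Note that the kernel contains $u(s)$ rather than $u(t)$. His Theorems 1 and 2 assume that $U$ is convex, that $f,g$ are continuously differentiable in state and control, and that $\sup_s\int_0^T\|f_e(s,t,\hat x(t),\hat u(s))\|\,dt<1$, where $f_e$ is the derivative in the state. They assert that an optimal piecewise continuous process satisfies

$$\Big[g_u(t,\hat x(t),\hat u(t))-\psi(t)\int_0^T f_u(t,r,\hat x(r),\hat u(t))\,dr\Big](v-\hat u(t))\ge0,\qquad v\in U, \tag{2}$$

for almost all $t$, with an adjoint function $\psi$.

Condition (2) tests only values infinitesimally close to $\hat u(t)$. A needle variation with value $v$ does not produce a uniformly small change of the state. On the needle, the state jumps approximately to

$$X(t,v)=h(t)+\int_0^T f(t,r,\hat x(r),v)\,dr .$$

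We show that $\hat u(t)$ minimizes

$$H(t,v)=\rho\, g(t,X(t,v),v)-\int_0^T\psi(s)f(s,t,X(t,v),\hat u(s))\,ds \tag{3}$$

over the whole of $U$ (Theorem 2). Neither convexity nor differentiability in the control is needed. The contraction condition is replaced by finite codimension of the range of the linearized equation. Under Schmidt's assumptions $\rho=1$, and (2) follows by differentiating (3). The corresponding assertion for the Hamiltonian of [18] is false (Example 2).

Theorem 2 is a special case of Theorem 1, which admits constraints $\varphi(s,u(s),x(s))\in C$ with $C$ closed, convex and of nonempty interior. For (1), even a constraint on the state alone is a mixed constraint, and on a general control set the usual rank conditions have no meaning. Theorem 3 bounds the measure multiplier by the first-order cost of moving away from the boundary of $C$, whenever the relevant difference quotients converge. This bound can reject processes that satisfy the minimum condition on the entire feasible set.

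For equations with the control $u(t)$ under the integral, maximum principles are well known: see [15–17] for Fredholm equations and [12, 13] for singular Volterra equations. Weak minima of Volterra problems with state constraints and regular mixed constraints are treated in [6, 9]. For ordinary differential equations with smooth nonregular mixed constraints, Dubovitskii and Milyutin obtained a family of maximum principles; see [8], and [10] for the local form. Our dependence on a set $\Gamma$ is a counterpart of their family, and the use of the closure of the graph of the control is their idea. Bounds for singular multipliers in that smooth setting appear in [4]. Solving again for an algebraic variable inside the Hamiltonian is familiar from implicit differential systems [7]. We know of no earlier global principle for (1), and of no earlier form of Theorem 3.

Our variations adapt Bittner's directional limits [5]. The proof also uses chattering [19], gluing of controls by partitions of unity as in [1], and the classical combination of separation with a fixed point argument (compare [2]).

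## 2. THE PROBLEM

Let $E,Z$ be real Banach spaces, $(S,d_S)$ a metric space and $U\subseteq S$ any nonempty set. The points of $\Omega=I\times S$ are written $p=(s,v)$, $q=(t,w)$. For a control $u$ put $\bar u(t)=(t,u(t))$.

One of two classes of controls $u:I\to U$ is fixed throughout:

- the Borel functions with relatively compact range in $S$;
- the piecewise continuous functions (left continuous, continuous at $0$, with one-sided limits in $S$).

A *segment* is an interval $]c,d]\subset I$ with $c>0$, or an interval $[0,d]$ with $d>0$. Both classes permit replacing a control on a segment by another control.

We minimize $F(x,u)=\int_I g(\bar u(t),x(t))\,dt$ subject to

$$x(s)=h(\bar u(s))+\int_I f(\bar u(s),\bar u(t),x(t))\,dt,\qquad s\in I, \tag{4}$$

$$\varphi(\bar u(s),x(s))\in C,\qquad s\in J. \tag{5}$$

Here $J\subseteq I$ is closed, possibly empty, and $C\subseteq Z$ is closed and convex with $\operatorname{int}C\ne\emptyset$. The kernel is

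$$f(p,q,e)=f^0(p,q,e)+1_{\{t\le s\}}f^1(p,q,e),$$

so Fredholm and Volterra terms may occur together. The maps $h,f^0,f^1,g,\varphi$ are continuous, and the last four have jointly continuous Fréchet derivatives in $e\in E$. States are Borel functions with relatively compact range. The right side of (4) is a continuous function of $\bar u(s)$, so the state is piecewise continuous if the control is.

Fix an admissible process $(\hat x,\hat u)$ and put $\gamma(t)=(t,\hat u(t))$. The function

$$X(p)=h(p)+\int_I f(p,\gamma(t),\hat x(t))\,dt$$

is continuous on $\Omega$, and $\hat x=X\circ\gamma$. A hat on a datum indicates substitution of $X$:

$$\hat f(p,q)=f(p,q,X(q)),\qquad \hat g(q)=g(q,X(q)),\qquad \hat\varphi(p)=\varphi(p,X(p)),$$

and likewise for $\hat f_e,\hat g_e,\hat\varphi_e$. Let

$$\operatorname{dev}u=\int_I\min\{1,d_S(u(t),\hat u(t))\}\,dt .$$

We assume that $(\hat x,\hat u)$ is *optimal* in the following local sense. For some $\delta>0$, no admissible process with $\operatorname{dev}u<\delta$ and $\sup_I\|x-X\circ\bar u\|<\delta$ has a smaller cost.

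For $z$ in the Bochner space $L^2=L^2(I,E)$ define

$$(\mathcal Az)(p)=\int_I\hat f_e(p,\gamma(t))z(t)\,dt,\qquad Az=(\mathcal Az)\circ\gamma,\qquad \ell z=\int_I\hat g_e(\gamma(t))z(t)\,dt .$$

The map $p\mapsto\hat f_e(p,\gamma(\cdot))$ is continuous into $L^2(I,\mathcal L(E))$. Hence $\mathcal A$ sends bounded sets to sets that are bounded and equicontinuous on each compact part of $\Omega$. Our last assumption is:

**(R)** The range of $\mathrm{Id}-A$ has finite codimension in $L^2$.

It holds in each of the following cases.

1. *Schmidt's contraction condition holds.* Then $A$ maps $L^2$ into $L^\infty$ and is a contraction on $L^\infty$. The equation $z-Az=r$ is solved by $z=r+z'$ with $z'-Az'=Ar$. Thus $\mathrm{Id}-A$ is onto.
2. *The operators $f^0_e$ are compact*, for instance $\dim E<\infty$ or $f^0=0$. The Volterra part of $A$ has spectral radius zero. The other part is compact, as one sees by approximating its kernel in $L^2(I^2,\mathcal L(E))$ by step functions with compact operators as values. Thus $\mathrm{Id}-A$ is a Fredholm operator, and it is invertible if $f^0=0$.

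The open set of *strictly feasible* points is

$$\Omega^\circ=\{p=(s,v):\ s\notin J\ \text{ or }\ \hat\varphi(p)\in\operatorname{int}C\}.$$

Choose any compact set $\Gamma\subseteq J\times S$ with

$$\gamma(J)\subseteq\Gamma,\qquad \hat\varphi(\Gamma)\subseteq C. \tag{6}$$

The smallest choice is the closure of $\gamma(J)$.

A *mixture* is a formal finite convex combination $\sigma=\sum\theta_i[u_i]$ of controls. Its *carrier* is the union of the graphs of the $u_i$ with $\theta_i>0$. Put

$$\sigma(k)=\sum\theta_i\int_I k(\bar u_i(t))\,dt,\qquad \operatorname{dev}\sigma=\sum\theta_i\operatorname{dev}u_i,$$

$$b^0(\sigma)=\sigma(\hat g)-[\hat u](\hat g),\qquad b(\sigma)(p)=\sigma(\hat f(p,\cdot))-[\hat u](\hat f(p,\cdot)).$$

A control $u$ is identified with $[u]$.

A triple $(a,b^0,b)\in C(\Gamma,Z)\times\mathbb R\times C(\Omega,E)$ is a *variation* if there are mixtures $\sigma_\varepsilon$, defined for small $\varepsilon>0$ and carried by one compact set, with these two properties.

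**(V1)** As $\varepsilon\to0$, we have $\operatorname{dev}\sigma_\varepsilon\to0$, $\ b^0(\sigma_\varepsilon)/\varepsilon\to b^0$, and $b(\sigma_\varepsilon)/\varepsilon\to b$ uniformly on compact sets.

**(V2)** If $\varepsilon_n\to0$ and points $p_n\in J\times S$ of the carrier of $\sigma_{\varepsilon_n}$ converge to $p\notin\Omega^\circ$, then $p\in\Gamma$ and
$$\operatorname{dist}(\hat\varphi(p_n)+\varepsilon_na(p),C)=o(\varepsilon_n).$$

No integral equation has to be solved to check these properties. The zero triple is a variation, with $\sigma_\varepsilon=[\hat u]$.

## 3. NECESSARY OPTIMALITY CONDITIONS

We repeatedly use the fact that a continuous function changes uniformly little under small perturbations of arguments taken from a compact set (compare [18, Lemma 1]).

A *needle* is a control equal to a constant $v\in U$ on a segment $\Delta$ with $\overline\Delta\times\{v\}\subset\Omega^\circ$, and to $\hat u$ elsewhere. Let $\mathcal N$ be the convex cone, including $0$, generated by the triples $(0,b^0(u),b(u))$ of all needles.

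**LEMMA 1.** *The sum of a variation and an element of $\mathcal N$ is a variation.*

*Proof.* Let $\sigma_\varepsilon$ realize the variation. Let the element of $\mathcal N$ come from needles $u_i$ with data $(\Delta_i,v_i)$ and coefficients $\tau_i$. Obtain $\sigma^i_\varepsilon$ by setting all controls of $\sigma_\varepsilon$ equal to $v_i$ on $\Delta_i$, and use the mixtures

$$\Big(1-\varepsilon\sum\tau_i\Big)\sigma_\varepsilon+\varepsilon\sum\tau_i\sigma^i_\varepsilon .$$

Since $\operatorname{dev}\sigma_\varepsilon\to0$, we have $b(\sigma^i_\varepsilon)-b(\sigma_\varepsilon)\to b(u_i)$ uniformly on compact sets, and similarly for $b^0$. This gives (V1). The new points of the carrier lie in a compact subset of $\Omega^\circ$, so (V2) is preserved. ∎

**LEMMA 2.** *Let $u_1,\dots,u_k$ be controls, $P\subset\Omega$ compact and $\eta>0$. There are controls $u_\theta$, depending continuously in measure on the probability vector $\theta$, such that:*

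- *$u_\theta(t)\in\{u_i(t):\theta_i>0\}$ for every $t$;*
- *the values of $\operatorname{dev}$, $b^0$ and $b|_P$ at $u_\theta$ and at $\sum\theta_i[u_i]$ differ by at most $\eta$.*

*Proof.* Divide $I$ into $n$ equal segments. Divide each of these into consecutive segments with lengths proportional to $\theta_1,\dots,\theta_k$, and use $u_i$ on the $i$-th one. Let $\chi_i^\theta$ be the indicator of the set where $u_i$ is used.

As $n\to\infty$, we have $\int(\chi_i^\theta-\theta_i)y\,dt\to0$ uniformly in $\theta$ for every step function $y$. These operators have norm at most one on $L^1$, so the convergence is uniform for $y$ in compact subsets of $L^1$. The functions $\hat f(p,\bar u_i(\cdot))$, $p\in P$, form such a subset. For $b^0$ and $\operatorname{dev}$ only finitely many functions are involved. ∎

By (R), the range of $\mathrm{Id}-A$ has a finite-dimensional complement $M\subset L^2$. The operator

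$$B:L^2\times M\to L^2,\qquad B(z,y)=z-Az+y,$$

is onto. We use the norm $\|z\|_2+\|y\|_2$ on its domain.

**LEMMA 3.** *There is a constant $c_0$, depending only on $B$, with the following property. Let $\Sigma$ be a simplex, $\alpha\mapsto(z_\alpha,y_\alpha)\in L^2\times M$ a continuous map on $\Sigma$, $P\supseteq\gamma(I)$ a compact set and $\eta>0$. Let $u_{\varepsilon,\alpha}$ be controls with graphs in $P$, continuous in measure with respect to $\alpha$. Suppose that, uniformly in $\alpha$, $\operatorname{dev}u_{\varepsilon,\alpha}\to0$ and $b(u_{\varepsilon,\alpha})=O(\varepsilon)$ on $P$, and that*

$$\limsup_{\varepsilon\to0}\ \sup_\alpha\big\|\varepsilon^{-1}b(u_{\varepsilon,\alpha})\circ\bar u_{\varepsilon,\alpha}-B(z_\alpha,y_\alpha)\big\|_2\le\eta .$$

*Then for small $\varepsilon$ there is a continuous map $\alpha\mapsto(z_{\varepsilon,\alpha},y_{\varepsilon,\alpha})$ within distance $c_0\eta$ of $(z_\alpha,y_\alpha)$ such that the following holds. Whenever $y_{\varepsilon,\alpha}=0$, equation (4) with $u=u_{\varepsilon,\alpha}$ has a solution $x=Y\circ\bar u$, $Y\in C(P,E)$, and*

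$$Y=X+b(u)+\varepsilon\mathcal Az_{\varepsilon,\alpha}+o(\varepsilon),\qquad F(x,u)=F(\hat x,\hat u)+b^0(u)+\varepsilon\ell z_{\varepsilon,\alpha}+o(\varepsilon), \tag{7}$$

*uniformly on $P$ and in $\alpha$.*

*Proof.* By the Bartle–Graves theorem [3], a bounded linear surjection between Banach spaces has a continuous right inverse $R$ with $\|Rr\|\le c_1\|r\|$ for some $c_1$. Take such an $R$ for $B$.

Write $u=u_{\varepsilon,\alpha}$. For $\|e\|\le\varepsilon^{-1/2}$ put

$$\omega(s,t,e)=\frac{f(\bar u(s),\bar u(t),X(\bar u(t))+\varepsilon e)-\hat f(\bar u(s),\bar u(t))}{\varepsilon}-\hat f_e(\gamma(s),\gamma(t))e .$$

This function vanishes at $e=0$. It is Lipschitz in $e$ with constant

$$m(s,t)=\|\hat f_e(\bar u(s),\bar u(t))-\hat f_e(\gamma(s),\gamma(t))\|+o(1),$$

where the $o(1)$ is uniform. The functions $m$ are uniformly bounded. They tend to zero in $L^2(I^2)$, uniformly in $\alpha$, because $\operatorname{dev}u\to0$.

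Let $r_\varepsilon$ be the radial retraction of $E$ onto the ball of radius $\varepsilon^{-1/2}$; it is 2-Lipschitz. Define

$$(Nz)(s)=\int_I\omega(s,t,r_\varepsilon(z(t)))\,dt .$$

Then $N0=0$, the Lipschitz constant $\delta_\varepsilon$ of $N$ in $L^2$ tends to zero uniformly in $\alpha$, and $\|Nz\|_\infty\le\text{const}\,\|z\|_2$. By dominated convergence,

$$\Phi_\alpha(z,y)=B(z,y)-\varepsilon^{-1}b(u)\circ\bar u-Nz$$

is continuous in $(\alpha,z,y)$ for fixed $\varepsilon$.

Start from $\zeta_0=(z_\alpha,y_\alpha)$ and iterate $\zeta_{n+1}=\zeta_n-R\Phi_\alpha(\zeta_n)$, where $\zeta_n=(z_n,y_n)$. For small $\varepsilon$ we have $\|\Phi_\alpha(\zeta_0)\|_2\le2\eta$ and

$$\|\Phi_\alpha(\zeta_{n+1})\|_2=\|Nz_{n+1}-Nz_n\|_2\le c_1\delta_\varepsilon\|\Phi_\alpha(\zeta_n)\|_2\le\tfrac12\|\Phi_\alpha(\zeta_n)\|_2 .$$

The iterates therefore converge, uniformly in $\alpha$, to a zero $(z,y)$ of $\Phi_\alpha$. This zero is continuous in $\alpha$ and lies within $4c_1\eta$ of $\zeta_0$.

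If $y=0$, then $z=Az+\varepsilon^{-1}b(u)\circ\bar u+Nz$. Hence $\|z\|_\infty$ is bounded independently of $\varepsilon$ and $\alpha$, and the retraction is inactive for small $\varepsilon$. Since

$$X(p)+b(u)(p)=h(p)+\int_I\hat f(p,\bar u(t))\,dt,$$

the function $x=X\circ\bar u+\varepsilon z$ satisfies (4) almost everywhere. Put $Y(p)=h(p)+\int_I f(p,\bar u(t),x(t))\,dt$. This function is continuous on $P$, and $Y\circ\bar u$ solves (4) everywhere. The expansions (7) follow from the mean value theorem, the bound on $\|z\|_\infty$, and $\operatorname{dev}u\to0$. ∎

Now let $\mathcal K$ be any nonempty convex set of variations. By Lemma 1, $\mathcal K+\mathcal N$ is also such a set. Introduce the open convex cone

$$\mathcal O=\{\tau(c-\hat\varphi):\ \tau>0,\ c\in C(\Gamma,\operatorname{int}C)\}\subseteq C(\Gamma,Z).$$

Let $\mathcal D\subseteq\mathbb R\times C(\Gamma,Z)\times M$ consist of the triples

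$$\big(b^0+\ell z+r,\ \ \hat\varphi_e(b+\mathcal Az)-a-\kappa,\ \ y\big),$$

where $(a,b^0,b)\in\mathcal K+\mathcal N$, $r>0$, $\kappa\in\mathcal O$, and $(z,y)\in L^2\times M$ satisfies $B(z,y)=b\circ\gamma$. The set $\mathcal D$ is convex and nonempty.

**LEMMA 4.** *The origin is not an interior point of $\mathcal D$.*

*Proof.* Suppose it is. Choose a simplex $\Sigma\subset M$ with $0$ in its interior such that $(0,0,\alpha)\in\mathcal D$ at its vertices. If $M=\{0\}$, take $\Sigma=\{0\}$. Interpolate the data belonging to the vertices affinely. For $\alpha\in\Sigma$ this gives variations $(a_\alpha,b^0_\alpha,b_\alpha)$ and functions $z_\alpha$ with

$$B(z_\alpha,\alpha)=b_\alpha\circ\gamma,\qquad b^0_\alpha+\ell z_\alpha\le-r_0<0,\qquad \hat\varphi_e(b_\alpha+\mathcal Az_\alpha)-a_\alpha=\tau(c_\alpha-\hat\varphi). \tag{8}$$

A common $\tau$ can be used, since $\hat\varphi(\Gamma)\subseteq C$ allows us to increase $\tau$ in the representation of an element of $\mathcal O$. For some $r_1>0$, all balls of radius $r_1$ about the points $c_\alpha(p)$, $\alpha\in\Sigma$, $p\in\Gamma$, lie in $C$.

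*Construction of controls.* Fix a small $\eta>0$. Below, the constants in $O(\eta)$ depend only on the data chosen so far.

Cover $\Sigma$ by finitely many relatively open sets on each of which $b^0_\alpha$, $z_\alpha$, and the restriction of $b_\alpha$ to $\Gamma\cup\overline{\gamma(I)}$ oscillate by at most $\eta$. Choose a point $\alpha_j$ in each set and a subordinate partition of unity $\theta_j$. Let $\sigma^j_\varepsilon$ realize the variation belonging to $\alpha_j$. Let $P$ be a compact set containing $\Gamma$, $\gamma(I)$ and all their carriers.

Apply Lemma 2, with accuracy $\varepsilon^2$, to the mixtures $\sum_j\theta_j(\alpha)\sigma^j_\varepsilon$. We obtain controls $u_{\varepsilon,\alpha}$, continuous in measure with respect to $\alpha$. Each point of the graph of $u_{\varepsilon,\alpha}$ belongs to the carrier of some $\sigma^j_\varepsilon$ with $\theta_j(\alpha)>0$. Uniformly in $\alpha$ and on $P$,

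$$\operatorname{dev}u_{\varepsilon,\alpha}\to0,\qquad \frac{b(u_{\varepsilon,\alpha})}{\varepsilon}\to\tilde b_\alpha:=\sum_j\theta_j(\alpha)b_{\alpha_j},\qquad \frac{b^0(u_{\varepsilon,\alpha})}{\varepsilon}\to\sum_j\theta_j(\alpha)b^0_{\alpha_j}.$$

*The equation and the cost.* It follows that $\varepsilon^{-1}b(u_{\varepsilon,\alpha})\circ\bar u_{\varepsilon,\alpha}\to\tilde b_\alpha\circ\gamma$ in $L^2$, uniformly in $\alpha$. Lemma 3 applies with $y_\alpha=\alpha$ and with $\eta\sqrt T$ in place of $\eta$.

For small $\eta$, the continuous map $\alpha\mapsto\alpha-y_{\varepsilon,\alpha}=O(\eta)$ sends $\Sigma$ into itself. Brouwer's theorem gives a point $\alpha(\varepsilon)$ with $y_{\varepsilon,\alpha(\varepsilon)}=0$. Let $u_\varepsilon,z_\varepsilon,Y_\varepsilon,x_\varepsilon$ be the corresponding objects. They satisfy (4), and (7), (8) give

$$\limsup_{\varepsilon\to0}\varepsilon^{-1}\big(F(x_\varepsilon,u_\varepsilon)-F(\hat x,\hat u)\big)\le-r_0+O(\eta)<0 .$$

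*The constraint.* Suppose (5) fails at $s_n\in J$ for a sequence $\varepsilon_n\to0$. After passing to a subsequence, the points $p_n=\bar u_{\varepsilon_n}(s_n)$ converge to some $p$ and lie in the carrier of $\sigma^j_{\varepsilon_n}$ for one fixed $j$, with $\theta_j(\alpha(\varepsilon_n))>0$.

The vectors $\varphi_n=\varphi(p_n,Y_{\varepsilon_n}(p_n))\notin C$ converge to $\hat\varphi(p)$. Thus $p\notin\Omega^\circ$. By (V2), $p\in\Gamma$ and

$$\hat\varphi(p_n)+\varepsilon_na_{\alpha_j}(p)=k_n+o(\varepsilon_n),\qquad k_n\in C,\quad k_n\to\hat\varphi(p).$$

By (7) and the equicontinuity of the functions $\tilde b_\alpha$ and $\mathcal Az_\varepsilon$,

$$\varphi_n=\hat\varphi(p_n)+\varepsilon_n\hat\varphi_e(p)\big[\tilde b_{\alpha(\varepsilon_n)}(p)+(\mathcal Az_{\varepsilon_n})(p)\big]+o(\varepsilon_n).$$

Since $p\in\Gamma$, the bracket differs from $(b_{\alpha_j}+\mathcal Az_{\alpha_j})(p)$ by $O(\eta)$, with a constant independent of $P$. Now (8) yields

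$$\varphi_n=(1-\varepsilon_n\tau)k_n+\varepsilon_n\tau\big(c_{\alpha_j}(p)+e_n\big),\qquad \limsup\|e_n\|=O(\eta).$$

If $\eta$ was chosen small enough, then $\|e_n\|<r_1$ for large $n$. Hence $\varphi_n\in C$, a contradiction.

So $(x_\varepsilon,u_\varepsilon)$ is admissible for small $\varepsilon$. As $\operatorname{dev}u_\varepsilon\to0$ and $Y_\varepsilon\to X$ uniformly on $P$, this contradicts optimality. ∎

We now derive the multipliers. The set $\mathcal D$ is stable under addition of $]0,\infty[\times(-\mathcal O)\times\{0\}$. Suppose first that its projection to $M$ contains $\dim M+1$ affinely independent points. Then $\mathcal D$ has interior points and can be separated from the origin. Otherwise the projection lies in an affine hyperplane of $M$. In both cases there is a nonzero functional

$$(\rho,\mu,\pi_M)\in\mathbb R\times C(\Gamma,Z)^*\times M^*$$

that is nonnegative on $\mathcal D$. Scaling $r$ and $\kappa$ shows that $\rho\ge0$ and

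$$\langle\mu,c-\hat\varphi\rangle\le0\qquad\text{for all }c\in C(\Gamma,C). \tag{9}$$

We may add any element of $\ker(\mathrm{Id}-A)$ to $z$ in the definition of $\mathcal D$. Therefore the functional $\Lambda z=\rho\ell z+\langle\mu,\hat\varphi_e\mathcal Az\rangle$ vanishes on this kernel. As $\ker B=\ker(\mathrm{Id}-A)\times\{0\}$, the open mapping theorem shows that

$$\langle\pi,B(z,y)\rangle=\Lambda z+\langle\pi_M,y\rangle$$

defines a functional $\pi\in(L^2)^*$. Letting $r,\kappa\to0$, we obtain

$$\rho b^0+\langle\mu,\hat\varphi_eb\rangle+\langle\pi,b\circ\gamma\rangle\ge\langle\mu,a\rangle\qquad\text{on }\mathcal K+\mathcal N. \tag{10}$$

By Singer's theorem [11], $C(\Gamma,Z)^*$ is isometric to the space of regular $Z^*$-valued Borel measures of finite variation. We regard $\mu$ as such a measure and denote its variation by $|\mu|$.

In the identity $\langle\pi,z\rangle=\langle\pi,Az\rangle+\Lambda z$, each term on the right is the integral of $z$ against a bounded, strongly measurable $E^*$-valued function. For the first term, write $Az=\int_I\hat f_e(\gamma(\cdot),\gamma(t))z(t)\,dt$ as a Bochner integral in $L^2$. For the second, use Fubini's theorem. Hence $\langle\pi,z\rangle=-\int_I\psi z\,dt$ with $\psi\in L^\infty(I,E^*)$, and

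$$\psi(t)=-\rho\hat g_e(\gamma(t))+\int_I\psi(s)\hat f_e(\gamma(s),\gamma(t))\,ds-\int_\Gamma d\mu(p)\,\hat\varphi_e(p)\hat f_e(p,\gamma(t)). \tag{11}$$

Since $\pi|_M=\pi_M$, the triple $(\rho,\psi,\mu)$ is nonzero. Define the Hamiltonian

$$H(q)=\rho\hat g(q)-\int_I\psi(s)\hat f(\gamma(s),q)\,ds+\int_\Gamma d\mu(p)\,\hat\varphi_e(p)\hat f(p,q). \tag{12}$$

By Fubini's theorem, the left side of (10) evaluated at $(b^0(\sigma),b(\sigma))$ equals $\sigma(H)-[\hat u](H)$.

Add arbitrarily large multiples of a needle to a fixed element of $\mathcal K$. Then (10) gives

$$\int_\Delta[H(t,v)-H(\gamma(t))]\,dt\ge0\qquad\text{whenever }v\in U,\ \overline\Delta\times\{v\}\subset\Omega^\circ .$$

The function $H$ is continuous at $(t,v)$ unless $|\mu|(\{t\}\times S)>0$, which happens for only countably many $t$. We shrink $\Delta$ to a Lebesgue point of $H\circ\gamma$ outside this countable set. The exceptional times do not depend on $v$, and we arrive at the main result.

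**THEOREM 1.** *Let $(\hat x,\hat u)$ be optimal under the assumptions of Section 2, including (R). Let $\Gamma$ be a compact set as in (6), and let $\mathcal K$ be a nonempty convex set of variations, for example $\{0\}$. Then there are $\rho\ge0$, $\psi\in L^\infty(I,E^*)$ and a $Z^*$-valued measure $\mu$ on $\Gamma$, not all zero, which satisfy (9), (11) and the following conditions.*

*For almost all $t\in I$,*

$$H(t,\hat u(t))\le H(t,v)\qquad\text{for all }v\in U\text{ with }(t,v)\in\Omega^\circ. \tag{13}$$

*For every $(a,b^0,b)\in\mathcal K$, realized by mixtures $\sigma_\varepsilon$,*

$$\lim_{\varepsilon\to0}\varepsilon^{-1}\big(\sigma_\varepsilon(H)-[\hat u](H)\big)\ge\langle\mu,a\rangle. \tag{14}$$

*If $\mathrm{Id}-A$ is onto, then $(\rho,\mu)\ne0$.*

**REMARK 1.** By (9), $\mu$ is concentrated on the points where $\hat\varphi\in\partial C$. Such points can also be included in the minimum condition. Let $\mathcal K$ consist of the triples $(0,\tau b^0(\sigma),\tau b(\sigma))$, where $\tau\ge0$ and the part of the carrier of $\sigma$ over $J$ lies in $\Gamma$. They form a convex set and are realized by $(1-\varepsilon\tau)[\hat u]+\varepsilon\tau\sigma$. Applying (14) to controls that equal $u$ on a segment and $\hat u$ elsewhere, we get

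$$H(\gamma(t))\le H(\bar u(t))\quad\text{a.e., for every control $u$ with }\bar u(J)\subseteq\Gamma. \tag{15}$$

**Example 1.** The dependence on $\Gamma$ cannot be avoided. Let $I=J=[0,1]$ and $U=S=\{0,1\}$. Minimize $-\int u\,dt$ subject to

$$x(s)=u(s)\Big(1+\int_0^1x(t)\,dt\Big)\le1 .$$

If $m=\int u\,dt>0$, a solution of the equation has $\int x\,dt=m/(1-m)>0$ and violates the constraint. Thus $\hat u=\hat x=0$ is optimal. Here $A=0$, $X(s,v)=v$ and

$$H(t,v)=\big(\mu(I\times\{1\})-\rho\big)v .$$

For $\Gamma=I\times\{0\}$ we have $\mu=0$ and $\rho>0$. So (13) does not extend to $v=1$, although $X(t,1)\in C$. For $\Gamma=I\times U$, condition (15) holds, but only with a nonzero measure on points that the process never visits.

## 4. PROCESSES WITHOUT POINTWISE CONSTRAINTS

For $J=\emptyset$ we have $\Gamma=\emptyset$ and $\Omega^\circ=\Omega$. Theorem 1 takes the following form.

**THEOREM 2.** *Let $J=\emptyset$, and let $(\hat x,\hat u)$ be optimal under the assumptions of Section 2, including (R). There are $\rho\ge0$ and $\psi\in L^\infty(I,E^*)$, not both zero, that satisfy (11) with $\mu=0$ and*

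$$H(t,\hat u(t))=\min_{v\in U}H(t,v)\qquad\text{for almost all }t .$$

*If $\mathrm{Id}-A$ is onto, one may take $\rho=1$. For problem (1), $H$ is the function (3).*

**REMARK 2.** In [18] the function $h$ may have finitely many jumps in $s$. Theorem 2 covers this case too. Cut $I$ at the jumps and extend the data continuously to each closed piece. The proof is unchanged when $I$ is a disjoint union of compact intervals.

Under the assumptions of [18, Theorems 1 and 2], $\mathrm{Id}-A$ is onto and $H(t,\cdot)$ is differentiable. The chain rule and (11) give

$$H_v(t,\hat u(t))=g_u(t,\hat x(t),\hat u(t))-\psi(t)X_v(t,\hat u(t)),$$

which is the bracket in (2). Thus those theorems follow from Theorem 2. The same calculation gives the Volterra versions [18, Theorems 4 and 5].

**Example 2.** Let $U=[-1,1]$ and $\lambda=\pm1$. Consider

$$\int_0^1\Big(x-u-\frac\lambda4u^2\Big)dt=\min,\qquad x(s)=u(s)+\lambda\int_0^1x(t)^2\,dt .$$

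At $\hat x=\hat u=0$ all the regularity assumptions of [18] hold, $\psi=-1$, and (2) is satisfied for both signs. The Hamiltonian of [18, formula (13)], which is written in the sign convention for a maximum, equals $\lambda v^2/4$. Our function is $H(t,v)=3\lambda v^2/4$.

For $\lambda=-1$, the zero control satisfies (2) and even maximizes the Hamiltonian of [18]. Theorem 2 shows that it is not optimal.

For $\lambda=1$, the cost is $m-\|u\|_2^2/4$ with $m=\|x\|_2^2$. If $m\le1$, then $\|u\|_2\le\sqrt m+m\le2\sqrt m$. If $m>1$, then $\|u\|_2^2\le1<m$. Thus the zero control is globally optimal, although it does not maximize the Hamiltonian of [18]. The substitution of $X(t,v)$ in (3) is therefore essential.

**Example 3.** Condition (R) cannot be omitted. Let $E=\ell^2$, $D=\operatorname{diag}(1/n)$ and $c=(1/n)_n$. The equation $x(s)=\int_0^1(\mathrm{Id}-D)x(t)\,dt$ has only the zero solution, which is consequently optimal for the cost $\int\langle c,x\rangle\,dt$. Equation (11) forces $\psi$ to be constant with $D\psi=-\rho c$. In $\ell^2$ this implies $\rho=0$ and $\psi=0$.

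## 5. A BOUND FOR THE MEASURE

Conditions (9), (11) and (13) leave much freedom in the size of $\mu$. In smooth problems it is restricted by stationarity in the control. We now give a substitute that makes sense on every control set.

A *retreat* on a segment $\Delta$ is a family of controls $u_\varepsilon$, defined for small $\varepsilon>0$, with graphs in one compact set and $\operatorname{dev}u_\varepsilon\to0$, that has the following properties.

**(i)** For $s\in\Delta\cap J$, the ball of radius $\varepsilon$ about $\hat\varphi(\bar u_\varepsilon(s))$ lies in $C$. All limit points of such points $\bar u_\varepsilon(s)$, as $\varepsilon\to0$, belong to $\Gamma\cup\Omega^\circ$.

**(ii)** For every segment $\Delta'\subseteq\Delta$, the quotients
$$\varepsilon^{-1}\int_{\Delta'}[k(\bar u_\varepsilon(t))-k(\gamma(t))]\,dt$$
converge for $k=\hat g$ and for $k=\hat f(p,\cdot)$, in the latter case uniformly for $p$ in compact sets.

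Interiors of segments are taken relative to $I$.

**LEMMA 5.** *Let $u^i_\varepsilon$ be finitely many retreats on segments $\Delta_i$, and let $(b^0_i,b_i)$ be their limits in (ii) over $\Delta_i$. Suppose $\lambda_i>0$ and $a\in C(\Gamma,Z)$ satisfy*

$$\|a(s,v)\|\le\sum_i\lambda_i1_{\operatorname{int}\Delta_i}(s).$$

*Then $(a,\sum\lambda_ib^0_i,\sum\lambda_ib_i)$ is a variation.*

*Proof.* Put $\lambda(s)=\sum\lambda_i1_{\Delta_i}(s)$. The endpoints of the $\Delta_i$ divide $I$ into segments $\Delta'$ on which $\lambda$ is constant. Where $\lambda=0$, use $\hat u$. On any other $\Delta'$, use the controls $u^i_{\varepsilon\lambda}$ with weights $\lambda_i/\lambda$, for those $i$ with $\Delta_i\supseteq\Delta'$. Making these choices independently on the different segments, with product weights, defines a mixture $\sigma_\varepsilon$.

The contribution of $\Delta'$ to $b(\sigma_\varepsilon)(p)/\varepsilon$ is

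$$\sum_{\Delta_i\supseteq\Delta'}\lambda_i\,\frac1{\varepsilon\lambda}\int_{\Delta'}\big[\hat f(p,\bar u^i_{\varepsilon\lambda}(t))-\hat f(p,\gamma(t))\big]\,dt .$$

Summing over $\Delta'$ and using (ii), we obtain the limit $\sum\lambda_ib_i$. The same holds for $b^0$, and $\operatorname{dev}\sigma_\varepsilon\to0$. This proves (V1).

Let $p_n=(s_n,v_n)\to p=(s,v)$ be as in (V2). By (i) and (6), $p\in\Gamma$. For large $n$,

$$\lambda(s_n)\ge\sum_i\lambda_i1_{\operatorname{int}\Delta_i}(s)\ge\|a(p)\| .$$

The closed ball of radius $\varepsilon_n\lambda(s_n)$ about $\hat\varphi(p_n)$ lies in $C$. Hence $\hat\varphi(p_n)+\varepsilon_na(p)\in C$. ∎

The triples in Lemma 5, together with $0$, form a convex cone. Take this cone as $\mathcal K$ in Theorem 1. Apply (14) to a single retreat with weight one, and take the supremum over all $a$ with $\|a(s,v)\|\le1_{\operatorname{int}\Delta}(s)$. This proves:

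**THEOREM 3.** *Under the assumptions of Theorem 1, there is one nonzero triple $(\rho,\psi,\mu)$ that satisfies (9), (11), (13) and*

$$|\mu|(\operatorname{int}\Delta\times S)\le\lim_{\varepsilon\to0}\frac1\varepsilon\int_\Delta\big[H(t,u_\varepsilon(t))-H(t,\hat u(t))\big]\,dt \tag{16}$$

*for every segment $\Delta$ and every retreat on $\Delta$.*

**COROLLARY.** *These multipliers have the following properties.*

*(a) If $J=\{T\}$ and $(T,v)\in\Omega^\circ$ for some $v\in U$, then $\mu=0$.*

*(b) Let $f^1=0$, $J=I$, $c<s_0<d$ in $I$, and $\hat u(s_0-0)=\hat u(s_0)$. Suppose that $\operatorname{dist}(\hat\varphi(\gamma(s)),Z\setminus C)$ is at least $\nu(s_0-s)$ on $]c,s_0]$, where $\nu>0$, and is bounded away from zero on $]s_0,d]$. Then*

$$\nu\,|\mu|(\{s_0\}\times S)\le H(s_0,v)-H(s_0,\hat u(s_0)) \tag{17}$$

*for all $v\in U$ with $(s_0,v)\in\Omega^\circ$.*

*Proof.* Replace $\hat u$ by $v$ on $]T-\varepsilon^2,T]$ in case (a), and on $]s_0-\varepsilon/\nu,s_0]$ in case (b). These families are retreats on $I$ and on a small segment around $s_0$, respectively. The limit in (16) is zero in case (a). In case (b), continuity of $\hat f$ and $\hat g$ gives the limit $\nu^{-1}[H(s_0,v)-H(s_0,\hat u(s_0))]$. ∎

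Part (a) concerns terminal constraints of the kind considered in [18, Section 7]. If a change of the control at the last instant can put the state inside the target, then the optimal process satisfies the unconstrained principle.

**Example 4.** Let $I=J=[0,1]$, $U=S=\{0,1\}$ and $k>0$. Minimize $m=\int u\,dt$ subject to

$$x(s)=u(s)\big(s-k(m-\tfrac12)\big)\le\tfrac12 .$$

Test the control $\hat u=1_{[0,1/2]}$. Here $X(s,v)=sv$ and $\psi=0$. The measure $\mu$ is a mass $\mu_0\ge0$ at $(\frac12,1)$, and $H(t,v)=(\rho-k\mu_0)v$.

For every $k$, the choice $\rho=k$, $\mu_0=1$ satisfies the minimum condition on the entire feasible set. But (17), with $\nu=1$ and $v=0$, requires

$$\mu_0\le k\mu_0-\rho .$$

This rejects $\hat u$ for every $k<1$.

For $k>1$, an admissible control with $m>0$ satisfies $m-\frac12\le k(m-\frac12)$, so $m\ge\frac12$. Hence $\hat u$ is optimal in the local sense of Section 2. Letting $k\downarrow1$ shows that the factor $\nu$ in (17) cannot be increased.

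## 6. CONVEX CONTROL SETS AND CONTINUOUS CONTROLS

For smooth data, stationarity and the global minimum condition hold with the same multipliers.

**THEOREM 4.** *In addition to the assumptions of Theorem 1, let $S$ be open in a Banach space, let $U$ be convex, and let the data have continuous derivatives in the control arguments. There is a nonzero triple $(\rho,\psi,\mu)$ that satisfies (9), (11), (13), (15) and*

$$\int_IH_v(\gamma(t))\,\xi(\gamma(t))\,dt+\langle\mu,\hat\varphi_v\xi\rangle\ge0 \tag{18}$$

*for all continuous $\xi$ on $\Omega$ with $v+\xi(s,v)\in U$ whenever $v\in U$.*

*Suppose also that $p_0=(s_0,v_0)\in\Gamma$ and $\hat\varphi(p_0)+\hat\varphi_v(p_0)(w-v_0)\in\operatorname{int}C$ for some $w\in U$. Then near $p_0$ the measure $|\mu|$ is bounded by a multiple of the image of Lebesgue measure under $\gamma$.*

*Proof.* In the mixtures of Remark 1, replace each control $u$ by $u+\varepsilon\,\xi\circ\bar u$. Taylor's formula shows that the new mixtures realize the variation

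$$a=-\hat\varphi_v\xi,\qquad b^0=\tau b^0(\sigma)+\int_I\hat g_w(\gamma)\xi(\gamma)\,dt,\qquad b=\tau b(\sigma)+\int_I\hat f_w(\cdot,\gamma)\xi(\gamma)\,dt .$$

These variations form a convex set. Inequality (14) gives (15) for $\xi=0$ and (18) for $\tau=0$.

For the last assertion, let $\chi:\Omega\to[0,1]$ be continuous and supported in a sufficiently small neighbourhood of $p_0$. Put $\xi(s,v)=\chi(s,v)(w-v)$. There is an $r>0$, independent of $\chi$, such that $\hat\varphi+\hat\varphi_v\xi+r\chi y$ maps $\Gamma$ into $C$ for all $y\in C(\Gamma,Z)$ with $\|y\|\le1$. Taking the supremum over $y$ in (9) and using (18), we obtain

$$r\int\chi\,d|\mu|\le-\langle\mu,\hat\varphi_v\xi\rangle\le\text{const}\int_I\chi(\gamma(t))\,dt .\qquad∎$$

The global principle also survives when only continuous controls compete. This strengthens [18, Theorem 3] and needs no differentiability in the control.

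**THEOREM 5.** *Let $J=\emptyset$, and let $S=U$ be a convex subset of a normed space. Assume the conditions of Section 2 on the data, and (R). If $\hat u$ is continuous and $(\hat x,\hat u)$ is optimal among processes with continuous controls, then the conclusion of Theorem 2 holds, with the minimum condition valid at every $t\in I$.*

*Proof.* Take $\mathcal K=\{0\}$ and form mixtures from piecewise continuous controls. Optimality is used only in Lemma 4. With the mixtures from Lemma 1, the controls constructed there have the form

$$u_{\varepsilon,\alpha}(t)=\chi_0(t,\alpha)\hat u(t)+\sum_{i=1}^k\chi_i(t,\alpha)v_i .$$

The points $v_i\in U$ do not depend on $\varepsilon$. The $\chi_i$ are indicator functions with sum one. For fixed $\varepsilon$ they depend continuously on $\alpha$ in $L^1$, and their number of jumps is bounded.

Enlarge $P$ beforehand to contain all pairs $(t,v)$ with $v$ in the convex hull of $\hat u(t),v_1,\dots,v_k$. Replace each $\chi_i$ by its average over $[t-\vartheta,t+\vartheta]\cap I$. The new controls are continuous in $(t,\alpha)$ and have graphs in $P$. For small $\vartheta$ they differ from the old ones on sets of measure at most $\varepsilon^2$. All estimates of Lemma 4 therefore persist, and the resulting states are continuous. Finally, $H$ and $\gamma$ are continuous, so the minimum condition extends to every $t$. ∎

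## 7. OUTLOOK

1. Finitely many equality constraints $\int_I k(\bar u,x)\,dt=0$, with $k$ as regular as $g$, are already covered. Add a state $y$ with
$$y(s)=T^{-1}\int_I y\,dt+\int_I k(\bar u,x)\,dt .$$
This preserves (R), although it destroys invertibility.

2. Pointwise equality constraints are not covered. The interior of $C$ is what allows the controls in Lemma 4 to be glued without losing feasibility.

3. Theorems 3 and 4 use different convex sets of variations, and we do not claim that their multipliers coincide. We also leave open whether convergence in condition (ii) of Section 5 can be weakened to relative compactness, with an upper limit in (16).
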